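# Second-order conditions for control problems with set-valued and rank-deficient mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order necessary conditions are proved for an optimal control problem with $C^2$ data, convex set-inclusion constraints, and mixed equalities that may lose rank on an arbitrary set of times. The only qualification is the positive independence of certain normals, which are singled out by a Morse index. It is automatic when the equalities have uniformly full rank. It also holds for generic smooth equalities and inequalities if the controls outnumber the mixed constraints by at least $3n^{2/3}$, where $n$ is the state dimension. The multiplier of the mixed constraints may have a singular part. This part is represented by a measure, and it contributes a Hessian term and an envelope-like term. For normal extremals of the Lagrange problem along which no such normals occur, quadratic growth is characterized under a strengthened Legendre condition. For a single constraint, that condition is also shown to be necessary.

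**Key words.** second-order optimality conditions, nonregular mixed constraints, envelope-like effect, Morse index, convex integration

**AMS subject classifications.** 49K15, 49K27

## 1. Introduction

This paper concerns the problem

$$
(\mathcal{CP})\qquad \text{Minimize } \ell(x(0),x(1))\quad\text{subject to}\quad
\begin{cases}
a(x(0),x(1))\in R,\quad b(x(0),x(1))=0,\\
\dot x=f(t,x,u)\ \text{ a.e.},\\
g(t,x,u)\in Q(t),\quad h(t,x,u)=0\ \text{ a.e.},\\
k(t,x(t))\in S(t)\ \text{ for all } t\in[0,1].
\end{cases}
$$

Here $x:[0,1]\to\mathbb R^n$ is absolutely continuous, $u\in L^\infty([0,1],\mathbb R^m)$, and $g,h$ take values in $\mathbb R^\gamma,\mathbb R^\delta$. The sets $R$, $Q(t)$, $S(t)$ are closed and convex with nonempty interior.

Kawasaki [Kaw88] found that infinitely many inequalities produce an extra, "envelope-like" term in second-order conditions. Páles and Zeidan [PZ03] obtained such conditions for $(\mathcal{CP})$ and computed the extra terms from the data. They assumed a strong normality condition, which serves two purposes: it gives $h_u$ a bounded right inverse, and it makes the multiplier of the mixed constraints integrable. Normality fails for constraints as simple as $|u|^2\le x$, $|u|^2=x$, and $u_1u_2=x$, and the failure survives small perturbations of these constraints.

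At first order, Dubovitskii and Milyutin treated arbitrary mixed inequalities while retaining the full rank of $h_u$; see [Mil01], [DO22]. Further results on nonregular constraints appear in [BP21], [BC26]. Other multiplier rules use a bounded slope, calmness, or constant rank condition [CP10], [LY16], [AOPS20]. The quadratic theory of [MO98] assumes independent control gradients. This leaves two questions.

- What is the second-order condition when the multiplier has a singular part?
- Can such a condition be proved when the equalities lose rank, so that the implicit function theorem is unavailable?

Put $G=(g,h)$ and count only its active components. We call a unit normal $\xi$ to the constraint set *blocking* if $\xi^TG_u=0$ and the negative index of $\xi^TG_{uu}$ on $\ker G_u$ is smaller than the corank of $G_u$. Our qualification (P) requires that, at each point of the reference process, the convex hull of the blocking normals miss the origin.

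For $C^2$ data satisfying (P), Theorem 4.1 answers both questions. In particular, no qualification at all is needed on $g$ when $h_u$ has uniformly full rank. Theorem 4.3 shows that (P) is generic when $m-\gamma-\delta\ge 3n^{2/3}$. Theorem 4.2 gives conditions without a gap for normal extremals of the Lagrange problem that have no blocking normals. It assumes a strengthened Legendre condition when there are several constraints. Our smoothness assumptions are stronger than those of [PZ03].

Several ideas are borrowed. The comparison of index with corank comes from the openness criterion of Agrachev and Sarychev [AS96], and (P) is modeled on Arutyunov's 2-normality [Aru00]. In those works the cokernel is finite-dimensional, whereas our linearized constraint may have a nonclosed range of infinite codimension. The index bound behind Lemma 3.1 has a quadratic antecedent in [Yua90]. Our substitute for the implicit function theorem combines the iteration of short solutions [Nas54], [Gro86] with chattering [Gam78]. The set $\Omega$ below is a version of the Dubovitskii–Milyutin closure in measure.

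Section 2 introduces the blocking normals. Section 3 shows how to turn approximate solutions of the mixed constraints into exact ones. Section 4 contains the optimality conditions, and section 5 gives examples.

## 2. Auxiliary results

Throughout, $B$ is a closed unit ball, $N(x|\mathbf Q)$ is the outward normal cone, and $\delta^*(\cdot|\mathbf Q)$ is the support function. The sets of continuous and of bounded measurable selections are denoted by $\mathrm{sel}_C$ and $\mathrm{sel}_\infty$.

Let $\mathbf Q$ be a convex subset of a normed space and let $x\in\mathbf Q$. The set $V=V(x,d|\mathbf Q)$ consists of the vectors $v$ such that $x+\varepsilon d+\varepsilon^2(v+u)\in\mathbf Q$ whenever $\varepsilon>0$ and $\|u\|$ are small enough. It is open and convex, and it factors over Cartesian products.

Suppose that $q^\circ+\tau B\subset\mathbf Q$ and that $(v,\lambda)$ ranges over a polytope in $V\times(0,\infty)$. Then, uniformly for small $\varepsilon$,

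$$
x+\varepsilon d+\varepsilon^2\big(v+\lambda(q^\circ-x)+u+o(1)\big)\in\operatorname{int}\mathbf Q\qquad(\|u\|\le\lambda\tau).\tag{2.1}
$$

Indeed, this point is a convex combination of $x+\varepsilon d+\varepsilon^2(v+o(1))$ and $q^\circ+u/\lambda$, the latter with weight $\lambda\varepsilon^2$. The same argument and the substitution $\varepsilon\mapsto\varepsilon+c\varepsilon^2$ give $V+\operatorname{cone}(\mathbf Q-x)+\mathbb Rd\subset V$. Hence

$$
\delta^*(x^*|V)\text{ finite}\quad\Longrightarrow\quad x^*\in N(x|\mathbf Q),\quad \langle x^*,d\rangle=0.\tag{2.2}
$$

We use the following facts from [PZ03, section 2]. Let $S$ be lower semicontinuous on a compact metric space, with closed convex values of nonempty interior in a Euclidean space. Then $\mathrm{sel}_C(S)$ has nonempty interior. Moreover, $V(x,d|\mathrm{sel}_C(S))\neq\emptyset$ if and only if, for some $M$ and all $t$,

$$
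\langle\xi,d(t)\rangle^2\le M|\xi|\big(\delta^*(\xi|S(t))-\langle\xi,x(t)\rangle\big)\quad\text{whenever }\langle\xi,d(t)\rangle>0.\tag{2.3}
$$

A measure $\mu$ is normal to $\mathrm{sel}_C(S)$ at $x$ exactly when $d\mu/d|\mu|\in N(x(t)|S(t))$ holds $|\mu|$-a.e. Likewise, an integrable function is normal to $\mathrm{sel}_\infty(Q)$ exactly when it is pointwise normal a.e.

Fix an admissible pair $(\hat x,\hat u)$, a radius $\varrho\in(0,\infty]$, and $0<\varepsilon_0<\min(1,\varrho)$. A hat denotes evaluation along this pair. The following hypotheses are assumed throughout.

- **(H1)** The functions $\ell,a,b$ are $C^2$. The functions $k,k_x,k_{xx}$ are continuous.
- **(H2)** The functions $f,g,h$ are measurable in $t$ and $C^2$ in $(x,u)$. On every tube $|x-\hat x(t)|\le\varepsilon_0$, $|u-\hat u(t)|\le\varrho'<\varrho$, they are bounded together with their first two derivatives, and the second derivatives have a modulus of continuity independent of $t$.
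- **(H3)** The map $S$ is lower semicontinuous, $Q$ is measurable, and $\mathrm{sel}_\infty(Q)$ has nonempty interior.

Put $Y=\mathbb R^\gamma\times\mathbb R^\delta$. On $\mathbb B=\{(y,v):|y|,|v|\le\varepsilon_0\}$ define

$$
F_t(y,v)=f(t,\hat x+y,\hat u+v)-\hat f(t),\qquad G_t(y,v)=G(t,\hat x+y,\hat u+v)-\hat G(t),
$$

and let $K_t=(Q(t)-\hat g(t))\times\{0\}$. Let $L\ge1$ bound the first two derivatives of $F_t$ and $G_t$.

The maps $G_t$ lie in a compact subset of $C^2(\mathbb B,Y)$. The closed convex subsets of $Y$ containing $0$ form a compact metrizable space under locally uniform convergence of their distance functions. Thus

$$\omega(t):=(t,G_t,K_t)$$

is a measurable map into a compact metric space. Let $\Omega$ be its essential range. It is compact and contains $\omega(t)$ for a.e. $t$.

We write its points as $\omega=(t_\omega,G_\omega,K_\omega)$, with $G_\omega=(g_\omega,h_\omega)$ and $K_\omega=Q_\omega\times\{0\}$. By (H3), each $Q_\omega$ has nonempty interior.

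Consider the linear span of the cones $N(q|K_{\omega'})$, taken over $\operatorname{dist}(\omega',\omega)<\rho$ and $q\in K_{\omega'}$, $|q|<\rho$. For small $\rho$ it does not depend on $\rho$, and we denote it by $E(\omega)$. Note that $E(\omega')\subset E(\omega)$ for $\omega'$ near $\omega$. With $P_E$ the orthogonal projection onto $E$, put

$$A_\omega=P_{E(\omega)}\,\partial_vG_\omega(0).$$

**Definition.** A unit vector $\xi\in Y$ is a *blocking normal* at $\omega$ if

$$
\xi\in N(0|K_\omega),\qquad \xi^T\partial_vG_\omega(0)=0,\tag{2.4}
$$

and the negative index of $\xi^T\partial_v^2G_\omega(0)$ on $\ker A_\omega$ is smaller than $\dim E(\omega)-\operatorname{rank}A_\omega$. The set of blocking normals at $\omega$ is denoted by $\Lambda(\omega)$. Our qualification is

$$
0\notin\operatorname{co}\Lambda(\omega)\qquad\text{for all }\omega\in\Omega.\tag{P}
$$

*Remark* 2.1. (a) Let the data be smooth in all variables and let $Q=\mathbb R^\gamma_-$. Then the points of $\Omega$ come from the triples $(t,\hat x(t),u)$ with $(t,u)$ in the essential range of $t\mapsto(t,\hat u(t))$. The space $E(\omega)$ is spanned by the active coordinates.

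(b) If $\hat h_u\hat h_u^T$ is uniformly positive definite, then (P) holds for every $g$. Indeed, the convex cone defined by (2.4) then contains no line.

(c) For a single mixed equality and no mixed inclusion, (P) says that $\partial_vh_\omega(0)$ and $\partial^2_vh_\omega(0)$ do not both vanish. There are no blocking normals exactly when the Hessian is indefinite wherever the gradient vanishes.

(d) The normality condition of [PZ03] provides $\tau>0$ and tangent vectors $d_1,\dots,d_q$ to $\mathrm{sel}_\infty(Q)$ at $\hat g$ such that
$$|\xi^T\hat G_u|^2+\sum_i\big((\xi_g^Td_i)^+\big)^2\ge\tau|\xi|^2\quad\text{a.e.},$$
where $\xi_g$ is the $\mathbb R^\gamma$-component of $\xi$. As $\omega(t)\to\omega$ outside a null set, the cluster values of $d_i(t)$ are tangent to $Q_\omega$ at $0$. Hence (2.4) forces $\xi=0$, and there are no blocking normals.

Suppose that a unit vector $\xi$ satisfies (2.4) and is not blocking. Then there are a subspace $W\subset\mathbb R^m$ with $\dim W=\dim E(\omega)$ and constants $M,c>0$ such that

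$$
\xi^T\partial_v^2G_\omega(0)(w,w)-2M|A_\omega w|^2\le-4c|w|^2\qquad(w\in W).\tag{2.5}
$$

To see this, add $(\ker A_\omega)^\perp$ to a negative subspace of $\ker A_\omega$ whose dimension is the corank, and take $M$ large.

**Lemma 2.1.** *The graph of $\Lambda$ is compact.*

*Proof.* Let $\omega_i\to\omega$ and $\Lambda(\omega_i)\ni\xi_i\to\xi$. Then (2.4) holds. If $\xi$ is not blocking, take $W$ from (2.5) and put $W_i=W\cap\ker P_{E(\omega)}\partial_vG_{\omega_i}(0)$.

For large $i$, the form $\xi_i^T\partial_v^2G_{\omega_i}(0)$ is negative definite on $W_i$. Since $E(\omega_i)\subset E(\omega)$, we have $W_i\subset\ker A_{\omega_i}$ and

$$
\dim W_i\ge\dim E(\omega)-\operatorname{rank}P_{E(\omega)}\partial_vG_{\omega_i}(0)\ge\dim E(\omega_i)-\operatorname{rank}A_{\omega_i}.
$$

This contradicts $\xi_i\in\Lambda(\omega_i)$. $\square$

By Lemma 2.1, separation, and a partition of unity, (P) is equivalent to the existence of a continuous $e:\Omega\to Y$ such that

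$$
\langle\xi,e(\omega)\rangle>0\qquad(\omega\in\Omega,\ \xi\in\Lambda(\omega)).\tag{2.6}
$$

Given such an $e$, scale it so that the left-hand side is at least $3$. Choose $0<r_0\le1/(1+\|e\|)$ such that $|e(\omega)-e(\omega')|\le1$ whenever $\operatorname{dist}(\omega,\omega')<r_0$. For $j\ge1$ define

$$
D_j(\omega)=\Big\{w\in Y:\ \langle\xi,w\rangle\ge\tfrac{r_0}{j}|w|\ \text{ whenever }\xi\in\Lambda(\omega'),\ \operatorname{dist}(\omega',\omega)<\tfrac{r_0}{j}\Big\}.
$$

These are convex cones, they increase with $j$, and each $D_j$ has a closed graph. The choice of $r_0$ gives

$$
e(\omega)+B\subset D_1(\omega).\tag{2.7}
$$

If there are no blocking normals, then $D_j\equiv Y$ and we may take $e=0$.

## 3. Solvability without a rank condition

In this section we assume (P) and fix $e$ as above. Removing a residual of size $s$ may require a change of size $\sqrt s$ in the control. We shall show that, for residuals in the cones $D_j$, the *mean* change can be kept of size $s$.

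**Lemma 3.1.** *For each $j$ there are $\rho_j\in(0,\varepsilon_0]$ and $M_j>0$ with the following property. Let $\omega\in\Omega$, $w\in D_j(\omega)$, and $|y|,|v_0|,|z|,|w|,|q|\le\rho_j$. If $G_\omega(y,v_0)+z+w\in K_\omega$, then there is $v\in\varepsilon_0B$ such that*

$$
G_\omega(y,v)+z\in K_\omega,\qquad \langle q,v-v_0\rangle+|v-v_0|^2\le M_j|w|.
$$

*In particular, $|v-v_0|\le|q|+(M_j|w|)^{1/2}$.*

*Proof.* Suppose that, for every large $i$, the assertion with constants $i^{-2}$ and $i$ fails for some data $(\omega_i,y_i,v_{0i},z_i,w_i,q_i)$. Then $w_i\ne0$. Write
$$G_i=G_{\omega_i}(y_i,\cdot),\qquad K_i=K_{\omega_i},\qquad \phi_i(v)=\langle q_i,v-v_{0i}\rangle+|v-v_{0i}|^2.$$
For $\kappa>0$, minimize

$$
\phi_i(v)+i\tau|w_i|+\frac\kappa2\operatorname{dist}^2\big(G_i(v)+z_i+\tau w_i,K_i\big)
$$

over $|v|\le\varepsilon_0$ and $0\le\tau\le1$. The value at $(v_{0i},1)$ is $i|w_i|$.

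If minimizers with $\tau=0$ existed for arbitrarily large $\kappa$, a cluster point of them would satisfy the assertion. Hence, for some $\kappa_i$, there is a minimizer $(v_i,\tau_i)$ with $\tau_i>0$. From $\phi_i(v_i)\le1/i$ we get $v_i\to0$.

Put $P_i=G_i(v_i)+z_i+\tau_iw_i$ and $\xi_i=\kappa_i(P_i-\operatorname{proj}_{K_i}P_i)$. Then $P_i\to0$, and stationarity gives

$$
\nabla\phi_i(v_i)+G_i'(v_i)^T\xi_i=0,\qquad \langle\xi_i,w_i\rangle\le-i|w_i|.\tag{3.1}
$$

Thus $|\xi_i|\to\infty$. Along a subsequence, $\omega_i\to\omega$ and $\bar\xi_i:=\xi_i/|\xi_i|\to\xi$, where $\xi$ satisfies (2.4).

If $\xi$ were blocking, then $\langle\xi,w_i\rangle\ge(r_0/j)|w_i|$ for large $i$, contrary to (3.1). So (2.5) holds for some $W,M,c$. Put $E=E(\omega)$ and

$$
\Gamma_i(w)=P_E\big(G_i(v_i+w)-G_i(v_i)\big)\quad(w\in W),\qquad \Psi_i(\zeta)=\langle\bar\xi_i,\zeta\rangle-M|\zeta|^2\quad(\zeta\in E).
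$$

For large $i$, the gradient of $\operatorname{dist}^2(\cdot,K_i)$ lies in $E$ throughout a fixed ball about $0$. Hence $\xi_i\in E$, and within that ball the distance is constant along $E^\perp$.

By (2.5), (3.1), and Taylor's formula, there is a closed ball $U\subset W$ about $0$, independent of $i$, on which for large $i$

$$
\Psi_i(\Gamma_i(w))\le-\frac{\langle\nabla\phi_i(v_i),w\rangle}{|\xi_i|}-c|w|^2.\tag{3.2}
$$

We compute the Brouwer degree of $\Gamma_i$ on $U$ at $0$ in two ways.

First, the gradient of $\frac12\operatorname{dist}^2(\cdot,K_i)$ is $1$-Lipschitz. If $U$ is small, minimality of $v_i$ therefore gives

$$
0\le\langle\nabla\phi_i(v_i),w\rangle+|w|^2+\langle\xi_i,\Gamma_i(w)\rangle+\tfrac{\kappa_i}2|\Gamma_i(w)|^2\qquad(w\in U).
$$

Together with (3.2), this yields
$$(c|\xi_i|-1)|w|^2\le(M|\xi_i|+\kappa_i/2)|\Gamma_i(w)|^2.$$
So $0$ is the only zero of $\Gamma_i$ in $U$, and $\Gamma_i'(0):W\to E$ is invertible. The degree is $\pm1$.

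Second, for large $i$ the right-hand side of (3.2) is negative on $\partial U$ and smaller than $1/(4M)$ on $U$. On the segment from $0$ to $\bar\xi_i/(2M)$ we have $\Psi_i\ge0$, and $\Psi_i=1/(4M)$ at its far end. Thus the segment misses $\Gamma_i(\partial U)$, and its far end is not in $\Gamma_i(U)$. The degree is $0$, a contradiction. $\square$

We take the sequence $(\rho_j)$ nonincreasing and put $\tau_j=2^{-j-3}\rho_j$ and $c_j=M_j/\tau_j$.

**Lemma 3.2.** *For each integer $J\ge1$ and each $\sigma\in(0,1]$ there is $\eta_0>0$ with the following property. Suppose that*

$$
|y|,|v_0|\le\frac{\rho_J}2,\quad |z|,|w_j|\le\eta_0,\quad w_j\in D_j(\omega),\quad G_\omega(y,v_0)+z+\sum_{j=1}^Jw_j\in K_\omega.\tag{3.3}
$$

*Then there are finitely many points $v_l$ and convex weights $\chi_l$ such that $|v_l-v_0|\le\sigma\rho_1/2$, $G_\omega(y,v_l)+z\in K_\omega$, and*

$$
\Big|\sum_l\chi_l(v_l-v_0)\Big|+\sum_l\chi_l|v_l-v_0|^2\le\frac1\sigma\sum_jc_j|w_j|.\tag{3.4}
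$$

*Proof.* Choose $\eta_0$ with $J\eta_0\le\rho_J$ and $M_j\eta_0\le(\sigma\tau_j)^2$ for $j\le J$. Fix $|q|\le1$ and let $\phi(v)=\langle q,v-v_0\rangle+|v-v_0|^2$.

Remove $w_J,\dots,w_1$ in this order. To remove $w_j$ at the current point $v'$, apply Lemma 3.1 with $z+\sum_{i<j}w_i$ in place of $z$ and $\sigma\tau_j\nabla\phi(v')$ in place of $q$. Since $|\nabla\phi(v')|\le3$, the point moves by at most $4\sigma\tau_j$. The earlier moves total at most $\rho_j/2$, so the lemma does apply. Since $\sigma\tau_j\le1$, the value of $\phi$ increases by at most $c_j|w_j|/\sigma$.

We end at a point of the compact set
$$U=\{v:\ |v-v_0|\le\sigma\rho_1/2,\ G_\omega(y,v)+z\in K_\omega\}$$
at which $\phi$ is at most the right-hand side of (3.4). Now apply the minimax theorem to $q\in B$ and the convex hull of $\{(v-v_0,|v-v_0|^2):v\in U\}$. $\square$

We next pass to trajectories. Two additional features are needed later: continuous dependence on a parameter, in order to satisfy the endpoint equalities, and alternative velocities, in order to obtain a minimum condition.

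Let $F^0=F$. Let $F^1,\dots,F^I:[0,1]\times\mathbb B\to\mathbb R^n$ be bounded, measurable in $t$, and $C^2$ in $v$, with first and second $v$-derivatives bounded by $L$. Assume that $F^i$ is $L_i$-Lipschitz in $y$, where $L_0=L$.

A *family* is a continuous map $\pi\mapsto(y,v,\theta)$ from a compact metric space into $C\times L^2\times L^2$ such that, a.e., $(y(t),v(t))\in\mathbb B$, $\theta(t)$ lies in the unit simplex, and

$$\dot y=\sum_{i=0}^I\theta_iF^i_t(y,v).$$

It is *pure* if $\theta(t)$ is a vertex a.e. Put

$$
\Theta_\sigma=\frac{3+5L^2c_1(1+\|e\|)}\sigma,\qquad e_\sigma(\omega)=5L\exp(\Theta_\sigma t_\omega)\,e(\omega).
$$

A family is *$(\sigma,J)$-short* if there are $w_1,\dots,w_J\in L^2$ and $s>0$, all continuous in $\pi$, such that $w_j(t)\in D_j(\omega(t))$ a.e. and

$$
L\sum_jc_j\|w_j\|_1\le\sigma s,\qquad \operatorname{dist}\Big(G_t(y,v)+\sum_jw_j+se_\sigma(\omega(t)),K_t\Big)\le s\quad\text{a.e.}\tag{3.5}
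$$

**Lemma 3.3.** *For each $\sigma\in(0,1]$ and $J$ there is $\eta_1(\sigma,J)>0$ with the following property. Let a $(\sigma,J)$-short family satisfy*

$$s,|w_j|\le\eta_1,\qquad |y|\le\rho_J/4,\qquad |v|\le\rho_J/2,\qquad \sum_i\theta_iL_i\le1/\sigma.$$

*Let $z:\Omega\to Y$ be continuous with $|z|\le\min_\pi s$, and let $s'>0$. Then there is a pure family $(y',v',\theta')$ with $y'(0)=y(0)$ and*

$$
\|y'-y\|_\infty\le C_\sigma s,\qquad \|v'-v\|_2^2\le C_\sigma s,\qquad \|v'\|_\infty\le\|v\|_\infty+\sigma,
$$

$$
\operatorname{dist}\big(G_t(y',v')+z(\omega(t)),K_t\big)\le s'\quad\text{a.e.},
$$

*where $C_\sigma=3\exp\Theta_\sigma$. If the given family is pure, then also $\|\theta'-\theta\|_2^2\le s$.*

*Proof.* Write $\Theta=\Theta_\sigma$ and fix $0<\eta<\min(s'/2,\min_\pi s/L)$.

The data $\mathbf d=(\omega,y,v_0,z,w_1,\dots,w_J)$ satisfying (3.3) form a compact set. Apply Lemma 3.2 at each of its points and use a finite Lipschitz partition of unity. This gives finitely many fixed points $v_l$ and Lipschitz convex weights $\chi_l(\mathbf d)$ such that (3.4) holds with $\eta$ added on the right, and

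$$
\chi_l(\mathbf d)>0\quad\Longrightarrow\quad|v_l-v_0|<\sigma,\quad\operatorname{dist}(G_\omega(y,v_l)+z,K_\omega)<\eta.\tag{3.6}
$$

We first construct a relaxed trajectory. Let $r(t)$ be the vector from the point in (3.5) to its projection on $K_t$, so that $|r|\le s$. For $|y^*-y(t)|\le3s\exp(\Theta t)$ put

$$
\tilde w_1=w_1+se_\sigma+r-z+G_t(y,v)-G_t(y^*,v).
$$

We have $|r-z+G_t(y,v)-G_t(y^*,v)|\le5Ls\exp(\Theta t)$. Hence $\tilde w_1\in D_1(\omega(t))$ by (2.7). If $\eta_1$ is small, then

$$\mathbf d(t,y^*)=\big(\omega(t),y^*,v(t),z(\omega(t)),\tilde w_1,w_2(t),\dots,w_J(t)\big)$$

satisfies (3.3). Consider the equation

$$
\dot y^*=\sum_{l,i}\chi_l(\mathbf d(t,y^*))\,\theta_i\,F^i_t(y^*,v_l),\qquad y^*(0)=y(0),
$$

whose right-hand side is Lipschitz in $y^*$. As long as its solution stays in the indicated region, Taylor's formula and (3.4) give

$$
|\dot y^*-\dot y|\le\Theta s\exp(\Theta t)+\frac L\sigma\sum_jc_j|w_j|+L\eta.
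$$

By (3.5), $|y^*-y|\le2s\exp(\Theta t)$. So the solution exists on $[0,1]$, and Gronwall's inequality shows that it is continuous in $\pi$. The same estimate gives $\int\sum_l\chi_l|v_l-v|^2\,dt\le2s\exp\Theta$.

We now replace the weights by ordinary controls. Partition $[0,1]$, independently of $\pi$, into finitely many measurable sets on each of which $\omega(t)$ has small oscillation. Intersect these sets with the intervals of a uniform grid. Split each resulting cell, in the order of time, into consecutive pieces of measures $\int_{\rm cell}\chi_l\theta_i\,dt$.

Let $A_{li}$ be the union of the pieces labeled $(l,i)$. On $A_{li}$, let $v'=v_l$ and let $\theta'$ be the $i$th vertex. These controls are $L^2$-continuous in $\pi$.

As the grid is refined, the primitives of $\mathbf 1_{A_{li}}-\chi_l\theta_i$ tend to zero uniformly in $(t,\pi)$. This remains true after multiplication by functions from a compact subset of $L^1$. Apply it to $F^i_t(y^*,v_l)$, to $|v_l-v|^2$, and to the squared distance of $\theta$ from the $i$th vertex. With Gronwall's inequality, we obtain $y'\to y^*$ uniformly in $(t,\pi)$, as well as both $L^2$ estimates.

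Finally, if $v_l$ is used on a cell, then $\chi_l>0$ on a subset of that cell of positive measure. So (3.6) gives the bound on $\|v'\|_\infty$. It also gives the residual bound if the first partition and the grid are fine enough. Indeed, the arcs $y^*$ are equi-Lipschitz, and $\operatorname{dist}(G_\omega(y,v)+z(\omega),K_\omega)$ is uniformly continuous in $(\omega,y,v)$. $\square$

Set $\sigma_1=\min(\rho_1/8,1/(2L))$.

**Theorem 3.1.** *Assume* (P). *There is a constant $C$ with the following property. For every $J$ and every choice of $F^1,\dots,F^I$, there is $\eta_2>0$ such that each $(\sigma_1,J)$-short family with*
$$|y|,\ |v|,\ |w_j|,\ 1-\theta_0,\ s\le\eta_2$$
*admits a pure family $(y',v',\theta')$ satisfying*

$$
G_t(y',v')\in K_t\ \text{ a.e.},\qquad y'(0)=y(0),\qquad \|y'-y\|_\infty+\|v'-v\|_2^2\le Cs.
$$

*Proof.* For $k\ge2$ put $\sigma_k=2^{1-k}\min(\sigma_1,1/\max_iL_i)$. Let $s_1=s$. Successively choose constants $s_k>0$ such that

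$$
s_k\le\eta_1(\sigma_k,1),\qquad s_k\|e_{\sigma_k}\|\le\min_\pi s_{k-1},\qquad C_{\sigma_k}s_k\le4^{-k}\min_\pi s.
$$

At stage $k\ge1$, apply Lemma 3.3 with $\sigma=\sigma_k$, $z=s_{k+1}e_{\sigma_{k+1}}$, and $s'=s_{k+1}$. The output is $(\sigma_{k+1},1)$-short with $w_1=0$. Since $\sum\sigma_k\le\rho_1/4$, the size restrictions hold at every stage when $\eta_2$ is small.

The successive families form a Cauchy sequence in $C\times L^2\times L^2$, uniformly in $\pi$. Their limit is a pure family with zero residual. Summing the estimates gives a constant $C$ depending only on $C_{\sigma_1}$. $\square$

## 4. Main results

The pair $(\hat x,\hat u)$ is a *local minimum of radius $\varrho$* if it is optimal among the admissible pairs with $\|u-\hat u\|_\infty<\varrho$ and $\|x-\hat x\|_\infty$ small enough. Every weak local minimum has this property for some $\varrho>0$. Put

$$
\mathcal H=p^Tf+\varphi^Tg+\psi^Th,\qquad \mathcal L=\lambda\ell+\alpha^Ta+\beta^Tb.
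$$

Let $U(t)$ be the set of *regular control values*. These are the $u$ with $|u-\hat u(t)|<\varrho$ such that, at $(t,\hat x(t),u)$, we have $g\in\operatorname{int}Q(t)$, $h=0$, and $h_u$ surjective.

Primes denote derivatives with respect to $(x,u)$ or to the endpoints. A pair $\delta z=(\delta x,\delta u)$ with $\delta u\in L^\infty$ is *critical* if $\hat\ell'\delta x\le0$,

$$
\delta\dot x=\hat f'\delta z,\qquad \hat b'\delta x=0,\qquad \hat h'\delta z=0,\tag{4.1}
$$

and the sets

$$
V_a=V(\hat a,\hat a'\delta x|R),\qquad V_k=V(\hat k,\hat k_x\delta x|\mathrm{sel}_C(S)),\qquad V_g=V(\hat g,\hat g'\delta z|\mathrm{sel}_\infty(Q))
$$

are nonempty. This is the notion used in [PZ03]. The zero pair is always critical.

For a critical pair, let $\Sigma\subset\Omega\times\mathbb R^m$ be the essential range of $(\omega(\cdot),\delta u(\cdot))$, and put

$$
Z=\{(\omega,v,\xi):(\omega,v)\in\Sigma,\ \xi\in\Lambda(\omega)\}.
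$$

Both sets are compact. On $\Sigma$ define $d(\omega,v)=g_\omega'(0)(\delta x(t_\omega),v)$ and $Q_\Sigma(\omega,v)=Q_\omega$, and let

$$V_\Sigma=V(0,d|\mathrm{sel}_C(Q_\Sigma)).$$

This set is nonempty. Indeed, $V_g\ne\emptyset$ gives $\operatorname{dist}(\varepsilon d,Q_\omega)\le M\varepsilon^2$ on $\Sigma$ for some $M$ and all $\varepsilon>0$. Thus $\varepsilon\langle\xi,d\rangle\le\delta^*(\xi|Q_\omega)+M\varepsilon^2|\xi|$, which implies (2.3).

For a measure $\nu$ on $Z$, let $\nu_g$ be the marginal of $\xi_g\,d\nu$ on $\Sigma$.

**Theorem 4.1.** *Let $(\hat x,\hat u)$ be a local minimum of radius $\varrho$ satisfying* (H1)–(H3) *and* (P). *Let $e$ be any continuous function satisfying* (2.6). *Then, for every critical pair $\delta z$, there exist $\lambda\ge0$, vectors $\alpha,\beta$, integrable functions $\varphi,\psi$, a vector measure $\mu$ on $[0,1]$, a finite measure $\nu\ge0$ on $Z$, and a function $p$ of bounded variation with the following properties.*

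(i) *The tuple $(\lambda,\alpha,\beta,\mu,\vartheta)$ is nonzero, where $\vartheta$ is the measure on $[0,1]$ given by*

$$
\vartheta(A)=\int_A\langle(\varphi,\psi),e(\omega(t))\rangle\,dt+\int_{\{t_\omega\in A\}}\langle\xi,e(\omega)\rangle\,d\nu.
$$

(ii) *We have $\alpha\in N(\hat a|R)$, $\varphi(t)\in N(\hat g(t)|Q(t))$ a.e., and $\frac{d\mu}{d|\mu|}(t)\in N(\hat k(t)|S(t))$ for $|\mu|$-a.e. $t$.*

(iii) *The adjoint equation*

$$
p^T(t)=\hat{\mathcal L}_{x_1}+\int_t^1\hat{\mathcal H}_x\,d\tau+\int_{]t,1]}d\mu^T\,\hat k_x+\int_{\{t_\omega>t\}}\xi^T\partial_yG_\omega(0)\,d\nu
$$

*holds, and $p^T(0-)=-\hat{\mathcal L}_{x_0}$. Here $p(0-)$ includes the masses at time $0$.*

(iv) *For a.e. $t$, we have $\hat{\mathcal H}_u(t)=0$ and $p^T(t)f(t,\hat x(t),u)\ge p^T(t)\hat f(t)$ for all $u\in U(t)$.*

(v) *The following inequality holds:*

$$
\begin{aligned}
&\hat{\mathcal L}''(\delta x)+\int_0^1\hat{\mathcal H}''(\delta z)\,dt+\int_{[0,1]}\hat k''(\delta x)\,d\mu+\int_Z\xi^TG_\omega''(0)(\delta x(t_\omega),v)\,d\nu\\
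&\qquad\ge2\big[\delta^*(\alpha|V_a)+\delta^*(\mu|V_k)+\delta^*(\varphi|V_g)+\delta^*(\nu_g|V_\Sigma)\big].
\end{aligned}\tag{4.2}
$$

*Remark* 4.1. The first three support functions in (4.2) are those evaluated in [PZ03, Theorems 2.3 and 2.4]. The fourth concerns continuous selections over the compact metric space $\Sigma$, so Theorem 2.4 of that paper evaluates it as well. Thus no finitely additive measure remains in the conditions.

*Remark* 4.2. Suppose that (2.6) holds with $e(\omega)=\partial_yG_\omega(0)\bar y(t_\omega)$ for some continuous $\bar y$. Then (i) and (iii) give $(\lambda,\alpha,\beta,\mu,p)\ne0$.

*Proof of Theorem* 4.1. Scaling $e$ does not affect the statement, so we normalize it as in section 2.

*Step 1: variations.* A *needle* is a measurable selection $u_i(t)\in U(t)$ on a measurable set $A_i$, for which the conditions defining $U(t)$ hold uniformly. The implicit function theorem extends it to a feedback $u_i(t,y)$ that satisfies the mixed constraints at $\hat x+y$ for small $y$. This feedback is measurable in $t$ and uniformly Lipschitz in $y$. Put

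$$F^i_t(y,v)=f(t,\hat x+y,u_i(t,y))-\hat f(t)\quad(t\in A_i),\qquad F^i_t=F_t\quad(t\notin A_i).$$

We extend the first expression to $|y|\le\varepsilon_0$ by radial retraction.

Let $\zeta=(y_0,v_1,(n_i))$, where $y_0\in\mathbb R^n$, $v_1\in L^\infty$, and the $n_i\ge0$ are weights on finitely many needles. Take

$$
y(0)=\varepsilon\delta x(0)+\varepsilon^2y_0,\qquad v=\varepsilon\delta u+\varepsilon^2v_1,\qquad \theta_i=\varepsilon^2n_i\quad(i\ge1).\tag{4.3}
$$

Then $y=\varepsilon\delta x+\varepsilon^2y_1+o(\varepsilon^2)$, where $y_1(0)=y_0$ and

$$
\dot y_1=\hat f_xy_1+\hat f_uv_1+\tfrac12\hat f''(\delta z)+\sum_i n_iF^i_t(0).
$$

Put $\mathbf I=(\ell,a,k)$ and $\mathbf Q=(-\infty,\hat\ell]\times R\times\mathrm{sel}_C(S)$. Let $c_I(\zeta)$, $c_b(\zeta)$, $c_G(\zeta)$ be the coefficients of $\varepsilon^2$ in the expansions of $\mathbf I$, $b$, $G$. For instance,
$$c_G(\zeta)=\hat G_xy_1+\hat G_uv_1+\tfrac12\hat G''(\delta z).$$
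These coefficients are affine in $\zeta$. The remainders are $o(\varepsilon^2)$ in the supremum norm, uniformly for $\zeta$ in a polytope.

Set $V_I=V(\hat{\mathbf I},\hat{\mathbf I}'\delta x|\mathbf Q)$ and $V_G=V_g\times\{0\}$. Note that $V_I\supset(-\infty,0)\times V_a\times V_k$.

*Step 2: an inconsistent convex system.* Let $C_1$ be the constant $C$ of Theorem 3.1 multiplied by a positive common local Lipschitz constant of $\mathbf I$ and $b$. Choose $q^\circ+\tau B\subset\mathbf Q$ and put $\bar q=(C_1/\tau)(q^\circ-\hat{\mathbf I})$.

Let $\mathcal C$ be the convex cone of tuples $(\zeta,(w_j),s)$ such that $w_j\in\mathrm{sel}_\infty(D_j\circ\omega)$, only finitely many $w_j$ are nonzero, and $\sigma_1s>L\sum c_j\|w_j\|_1$. For a unit vector $\pi$ in the range space of $b$, define the affine maps

$$
T_I=c_I(\zeta)-s\bar q,\qquad T_G=c_G(\zeta)+\sum_j w_j+s\,e_{\sigma_1}\!\circ\omega,\qquad T_\pi=\langle\pi,c_b(\zeta)\rangle+C_1s.
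$$

We claim that, for some $\pi$, the system

$$
T_I\in V_I,\qquad T_G\in V_G,\qquad T_\pi<0\tag{4.4}
$$

has no solution in $\mathcal C$. If $b$ is absent, we omit $T_\pi$ throughout and use a one-point parameter space.

Suppose the claim is false. A solution for one $\pi$ also serves all nearby $\pi$. A finite partition of unity therefore gives solutions that depend continuously on $\pi$ in the unit sphere and lie in a polytope on which the first two relations hold. Extend this map to the unit ball, with values in the same polytope.

For small $\varepsilon$, (4.3) defines a family. It is $(\sigma_1,J)$-short for some $J$, with data $\varepsilon^2w_j$ and $\varepsilon^2s$, because $T_G\in V_G$ makes the distance in (3.5) $o(\varepsilon^2)$. Apply Theorem 3.1.

Use the feedback $u_i$ where $\theta'_i=1$ and $t\in A_i$, and use $\hat u+v'$ elsewhere. We obtain pairs $(x_\pi,u_\pi)$ that satisfy the dynamics and the mixed constraints and lie in the neighborhood of optimality. The arcs $x_\pi$ are continuous in $\pi$.

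The correction changes $\mathbf I$ and $b$ by at most $C_1\varepsilon^2s$. Hence (2.1) gives $\mathbf I(x_\pi)\in\operatorname{int}\mathbf Q$ for all $\pi$. On the unit sphere,
$$\langle\pi,b(x_\pi)\rangle\le\varepsilon^2(T_\pi+o(1))<0.$$
By Brouwer's theorem, $b(x_\pi)=0$ for some $\pi$. That pair is admissible and has cost less than $\hat\ell$. This proves the claim.

*Step 3: separation.* Fix $\pi$ as in the claim. The convex set

$$V_I\times V_G\times(-\infty,0)-(T_I,T_G,T_\pi)(\mathcal C)$$

misses the origin. It has interior points: by (2.7), we may let $w_1$ range over a ball of $L^\infty$ while $s$ is large and fixed. So there is a nonzero functional $(x^*,w^*,\lambda_b)$, with $\lambda_b\ge0$, such that on $\mathcal C$

$$
\langle x^*,T_I\rangle+\langle w^*,T_G\rangle+\lambda_bT_\pi\ge\delta^*(x^*|V_I)+\delta^*(w^*|V_G).\tag{4.5}
$$

Write $x^*=(\lambda,\alpha,\mu)$ and $\beta=\lambda_b\pi$. The left-hand side of (4.5) has the form

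$$\Phi(\zeta)+\Big\langle w^*,\sum_j w_j\Big\rangle+sN_0,$$

where $\Phi$ is affine and $N_0=\langle w^*,e_{\sigma_1}\!\circ\omega\rangle-\langle x^*,\bar q\rangle+C_1\lambda_b$. Since $\mathcal C$ is a cone, (4.5) gives

$$
\Phi(\zeta)\ge\Phi(0)\ge\delta^*(x^*|V_I)+\delta^*(w^*|V_G)\quad\text{for all }\zeta,\tag{4.6}
$$

$$
\langle w^*,w\rangle\ge-\frac{N_0Lc_j}{\sigma_1}\|w\|_1\quad\text{for all }w\in\mathrm{sel}_\infty(D_j\circ\omega).\tag{4.7}
$$

*Step 4: representation of $w^*$.* By the Yosida–Hewitt theorem [YH52], $w^*$ is the sum of an integrable function $(\varphi,\psi)$ and a singular functional $w_s^*$. There are decreasing measurable sets $B_i$, with measures tending to zero, such that $\langle w_s^*,w\rangle=\langle w_s^*,\mathbf 1_{B_i}w\rangle$ for all $w$. Applying (4.7) to $\mathbf 1_{B_i}w$ shows that $w_s^*\ge0$ on each $\mathrm{sel}_\infty(D_j\circ\omega)$.

Define a $Y$-valued measure $\mathbf m$ on $\Sigma$ by
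$$\langle\mathbf m,\phi\rangle=\langle w_s^*,\phi(\omega(\cdot),\delta u(\cdot))\rangle\qquad(\phi\in C(\Sigma,Y)).$$

If $\langle\xi,\phi\rangle>0$ on $Z$, then there is $j$ with $\phi(\omega,v)\in D_j(\omega)$ throughout $\Sigma$. Otherwise compactness and Lemma 2.1 would produce a point of $Z$ with $\langle\xi,\phi\rangle\le0$. By adding small multiples of $e$, we conclude that $\langle\mathbf m,\phi\rangle\ge0$ whenever $\langle\xi,\phi\rangle\ge0$ on $Z$.

The marginals of $\xi\,d\nu$, for probability measures $\nu$ on $Z$, form a weak* compact convex set. By (2.6) this set misses $0$, so the cone it generates is weak* closed. The bipolar theorem now shows that $\mathbf m$ is the marginal of $\xi\,d\nu$ for some $\nu\ge0$. If $Z$ is empty, this means $\mathbf m=0$.

*Step 5: the conclusions.* Suppose that (i) fails. Then $x^*=0$, $\lambda_b=0$, and $w^*$ annihilates both $e\circ\omega$ and $e_{\sigma_1}\!\circ\omega$. Hence $N_0=0$, and (4.7) with (2.7) forces $w^*=0$. This is a contradiction.

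Define $p$ by the linear integral equation in (iii). Integration by parts gives

$$
\Phi(\zeta)-\Phi(0)=\big(\hat{\mathcal L}_{x_0}+p^T(0-)\big)y_0+\int_0^1\hat{\mathcal H}_uv_1\,dt+\langle w_s^*,\hat G_uv_1\rangle+\sum_in_i\int_0^1p^TF_t^i(0)\,dt.
$$

It also shows that $2\Phi(0)$ is the left-hand side of (4.2).

By (4.6), the displayed expression is nonnegative. Varying $y_0$ completes the proof of (iii). Taking $v_1$ that vanishes on some $B_i$ gives $\hat{\mathcal H}_u=0$. If the minimum condition failed on a set of positive measure, measurable selection and restriction to a subset would give a needle with $\int p^TF_t^i(0)\,dt<0$. This proves (iv).

Finally, let $q\in V_g$ and $\tilde q\in V_\Sigma$. The function equal to $\tilde q(\omega(\cdot),\delta u(\cdot))$ on $B_i$ and to $q$ elsewhere belongs to $V_g$. Letting $i\to\infty$ gives

$$\delta^*(w^*|V_G)\ge\delta^*(\varphi|V_g)+\delta^*(\nu_g|V_\Sigma).$$

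Now (4.6) yields $\lambda\ge0$ and (v). All the support functions involved are finite, so (2.2) gives (ii). $\square$

**Corollary 4.1.** *Let $(\hat x,\hat u)$ be a local minimum of radius $\varrho$ satisfying* (H1)–(H3).

(a) *If $h$ is absent or $\hat h_u\hat h_u^T$ is uniformly positive definite, then Theorem* 4.1 *applies with no qualification on $g$.*

(b) *If there are no blocking normals, then its conclusions hold with $\nu=0$, with $\varphi,\psi\in L^\infty$, and with $(\lambda,\alpha,\beta,\mu)\ne0$.*

*Proof.* Part (a) is Remark 2.1(b). For (b), take $e=0$ and use (4.7) with $D_1\equiv Y$. $\square$

By Remark 2.1(d), part (b) contains [PZ03, Theorem 4.1] for data satisfying (H1)–(H3).

We now turn to the *Lagrange problem*, in which $a,g,k$ are absent. Here $E(\omega)=Y$, so the absence of blocking normals does not depend on $\varepsilon_0$.

By a multiplier we now mean $(\lambda,\beta,\psi,p)$, with $\psi\in L^\infty$, satisfying $\hat{\mathcal H}_u=0$ and (iii) with $\mu=\nu=0$. The pair $(\hat x,\hat u)$ is a *normal extremal* if it has exactly one multiplier with $\lambda=1$. For this multiplier put

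$$
\mathcal Q(\delta z)=\hat{\mathcal L}''(\delta x)+\int_0^1\hat{\mathcal H}''(\delta z)\,dt,\qquad\|\delta z\|^2=|\delta x(0)|^2+\|\delta u\|_2^2.
$$

Let $\mathcal K$ be the space of solutions of (4.1) with $\delta u\in L^2$. *Quadratic growth* means that, for some $c>0$,

$$
\ell(x(0),x(1))\ge\hat\ell+c\,\|(x-\hat x,u-\hat u)\|^2\tag{4.8}
$$

for all admissible pairs uniformly close to $(\hat x,\hat u)$. The *strengthened Legendre condition* is

$$
\hat{\mathcal H}_{uu}+M\hat h_u^T\hat h_u\ge M^{-1}\mathrm{Id}\quad\text{a.e., for some }M>0.\tag{L}
$$

**Theorem 4.2.** *Let $(\hat x,\hat u)$ be a normal extremal of the Lagrange problem that satisfies* (H1), (H2) *and has no blocking normals.*

(a) *If* (4.8) *holds with $c\ge0$, then $\mathcal Q\ge2c\|\cdot\|^2$ on $\mathcal K$.*

(b) *Under* (L), *quadratic growth holds if and only if $\mathcal Q>0$ on $\mathcal K\setminus\{0\}$.*

(c) *If $\delta=1$, quadratic growth holds if and only if* (L) *holds and $\mathcal Q>0$ on $\mathcal K\setminus\{0\}$.*

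*Proof.* (a) Bounded directions need not be dense in $\mathcal K$, so we use Theorem 3.1 directly, with $e=0$ and $\varepsilon_0$ small.

Let $\delta z\in\mathcal K$. Let $d_\varepsilon$ equal $\delta u$ where $|\delta u|\le\rho_\varepsilon/\varepsilon$ and $0$ elsewhere, with

$$\rho_\varepsilon=\sqrt\varepsilon+\big\|\delta u\,\mathbf 1_{\{|\delta u|>\varepsilon^{-1/2}\}}\big\|_2.$$

Then $\varepsilon\|d_\varepsilon\|_\infty\to0$, $d_\varepsilon\to\delta u$ in $L^2$, and $\|d_\varepsilon-\delta u\|_1=o(\varepsilon)$.

Use (4.3) with $d_\varepsilon$ in place of $\delta u$ and without needles. The expansions of Step 1 remain valid, except that the expansion of $G$ now holds in $L^1$. Moreover, $G_t(y,v)\to0$ in $L^\infty$. If $c_\ell$ is the coefficient of $\varepsilon^2$ in the cost, the multiplier equations give $\hat\ell'\delta x=0$ and

$$
c_\ell(\zeta)+\beta^Tc_b(\zeta)+\int_0^1\psi^Tc_G(\zeta)\,dt=\tfrac12\mathcal Q(\delta z).\tag{4.9}
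$$

The affine map $\zeta\mapsto(c_b,c_G)$, with $c_G$ regarded in $L^1$, has dense range. Indeed, a nonzero annihilator of its linear part would be a multiplier with $\lambda=0$, contrary to uniqueness. Given a small $\kappa>0$, we can therefore choose $\zeta_\pi$ affine in $\pi$ such that

$$|c_b(\zeta_\pi)+\kappa\pi|+\|c_G(\zeta_\pi)\|_1\le\kappa^2\qquad(|\pi|\le1).$$

For small $\varepsilon$, the resulting family is $(\sigma_1,1)$-short with $w_1=-G_t(y,v)$ and $s=2Lc_1\kappa^2\varepsilon^2/\sigma_1$. Theorem 3.1 and Brouwer's theorem produce an admissible pair.

By (4.9), its cost is $\hat\ell+\varepsilon^2(\frac12\mathcal Q(\delta z)+O(\kappa))$. Its distance from $(\hat x,\hat u)$ is $\varepsilon(\|\delta z\|+O(\kappa))$. Letting $\kappa\to0$ in (4.8) proves (a).

The same argument applies to $d_\varepsilon=\pm w(t)$, where $w$ is bounded, $\hat h_uw=0$, and the sign alternates so fast that $\int_0^t\hat f_ud_\varepsilon=o(\varepsilon)$ uniformly. In that case $\delta x=0$, and the quadratic terms are evaluated at $(0,w)$. Since $w$ is arbitrary, (4.8) also implies

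$$
\hat{\mathcal H}_{uu}(t)\ge2c\,\mathrm{Id}\quad\text{on }\ker\hat h_u(t),\ \text{for a.e. }t.\tag{4.10}
$$

(b) Necessity follows from (a). For sufficiency, suppose that quadratic growth fails along admissible pairs converging uniformly to $(\hat x,\hat u)$. Let $\delta z_i$ be their increments, normalized so that $\|\delta z_i\|=1$.

Along a subsequence, $\delta u_i\rightharpoonup\delta u$ in $L^2$ and $\delta x_i\to\delta x$ uniformly. Taylor's formula gives $\hat h'\delta z_i\to0$ in $L^2$, $\delta z\in\mathcal K$, and $\limsup\mathcal Q(\delta z_i)\le0$. In particular, $\hat h_u(\delta u_i-\delta u)\to0$ in $L^2$. So (L) gives

$$\mathcal Q(\delta z_i)\ge\mathcal Q(\delta z)+M^{-1}\|\delta u_i-\delta u\|_2^2+o(1).$$

Hence $\delta z=0$ and $\|\delta z_i\|\to0$, a contradiction.

(c) It remains to derive (L) from (4.8) with $c>0$. Introduce one more state and apply Corollary 4.1(b) to the cost $\ell-c\|u-\hat u\|_2^2$. By normality, the multiplier is unchanged. Thus, for a.e. $t$,

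$$
\mathcal H(t,\hat x,\hat u+v)-\hat{\mathcal H}(t)\ge c|v|^2\tag{4.11}
$$

at every regular zero $v$ of $G_t(0,\cdot)$ in a fixed ball about $0$.

If (L) fails, there are nonexceptional times $t_i$ and unit vectors $v_i$ with
$$\hat{\mathcal H}_{uu}(t_i)(v_i,v_i)+i|\hat h_u(t_i)v_i|^2<1/i.$$
Along a subsequence, $\omega(t_i)\to\omega$, $\hat{\mathcal H}_{uu}(t_i)\to P$, and $v_i\to v$. Then $A_\omega v=0$ and $P(v,v)\le0$.

If $A_\omega\ne0$, or if $\hat h_u(t_i)=0$ infinitely often, then $v$ is a limit of vectors in $\ker\hat h_u(t_i)$. This contradicts (4.10).

We may therefore assume that $0\ne\hat h_u(t_i)\to0$. Since $\Lambda(\omega)=\emptyset$, the form $\partial_v^2G_\omega(0)$ is nonzero. So almost every $w$ satisfies both $\partial_v^2G_\omega(0)(w,w)\neq0$ and $\hat h_u(t_i)w\ne0$ for all $i$.

For such $w$ and large $i$, the function $\tau\mapsto G_{t_i}(0,\tau w)$ has a simple zero $\tau_i\ne0$, and $\tau_i\to0$. Inserting $\tau_iw$ in (4.11) gives $P(w,w)\ge2c|w|^2$. By density this also holds at $v$, a contradiction. $\square$

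Our last result concerns the scope of (P).

**Theorem 4.3.** *Let $Q=\mathbb R^\gamma_-$ and $m-\gamma-\delta\ge3n^{2/3}$. There is a residual set of maps $G\in C^\infty(\mathbb R^{1+n+m},Y)$, in the Whitney topology, for which* (P) *holds along every pair satisfying the mixed constraints.*

*Proof.* Fix a set of $N_1$ active components and put $d=m-N_1$. Consider a point at which their control Jacobian has corank $r\ge1$ and (P) fails.

By Carathéodory's theorem, a positive combination of at most $r+1$ blocking normals vanishes. Each associated form on the $(d+r)$-dimensional kernel has negative index at most $r-1$. Each is also minus a positive combination of the others, so its positive index is at most $r(r-1)$. Its nullity is therefore at least
$$j=(d+r+1-r^2)^+.$$

The 2-jets with zero value, corank $r$, and a cokernel direction of this nullity form a semialgebraic set of codimension at least

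$$N_1+r(d+r)+\tfrac12j(j+1)-(r-1).$$

This exceeds $1+n+m$ exactly when $(r-1)(d+r)+\frac12j(j+1)>n$.

If $r^2\le d/2$, the second term exceeds $d^2/8>n$. Otherwise $r\ge2$, and the first term exceeds $d^{3/2}/\sqrt8>n$.

By Thom's transversality theorem [GG73], the 2-jets of a residual set of maps avoid any finite union of submanifolds whose codimension exceeds the dimension of the source. Apply this to the strata of the sets above and use Remark 2.1(a). $\square$

## 5. Examples

The first two examples show that neither $\nu$-term can be omitted from (4.2), and that these terms can give the exact threshold for optimality. On $[-1,1]$, with a scalar control and free endpoints, consider

$$
\text{Minimize } x_2(1)-c\,x_1(1)^2+\int_{-1}^1(u-t)^2dt\quad\text{subject to}\quad\dot x_1=\dot x_2=0
$$

and one mixed constraint. The integral is carried by a third state. We test $\hat x=0$, $\hat u(t)=t$.

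In both cases the only blocking normal is $\xi=1$ at $t=0$, and we take $e=1$. The equation $\hat{\mathcal H}_u=0$ forces the integrable multiplier to vanish. Then (i) and (iii) give, after scaling, $\lambda=1$ and a unit mass $\nu$ at $t=0$.

**Example 5.1.** Impose the equality $u^2-t^2-2tx_1-x_2=0$. The direction $\delta x=(1,0)$, $\delta u=1$ is critical, and (4.2) reads

$$-2c+4+2\ge0.$$

The last summand is the integral over $Z$. So $c\le3$ is necessary.

Conversely, let $c<3$. For admissible pairs with $x$ small, we have $u^2=(t+x_1)^2+r$ with $r=x_2-x_1^2\ge0$. Hence

$$
\|u-t\|_2\ge\big\||u|-|t|\big\|_2\ge(2-|x_1|)^{1/2}|x_1|-O(r^{3/4}).
$$

The cost equals $r+(1-c)x_1^2+\|u-t\|_2^2$, which is therefore nonnegative for small $x$. The reference pair is a local minimum.

**Example 5.2.** Impose instead the inequality $u^2-2t^2-2tx_1-x_2\le0$. Take $\delta x=(1,0)$ and a continuous $\delta u$ with $\delta u(0)=\theta$. Then $\hat g=-t^2$ and $d=2t(\delta u-1)$. The direction is critical, and $\delta^*(\nu_g|V_\Sigma)=-(\theta-1)^2$. Inequality (4.2) becomes

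$$-2c+2\|\delta u\|_2^2+2\theta^2\ge-2(\theta-1)^2.$$

Taking $\theta=\frac12$ and concentrating $\delta u$ near $0$ gives $c\le\frac12$. This is also sufficient, because the constraint implies $x_2\ge x_1^2/2$ for small $x_1$.

**Example 5.3.** Condition (P) cannot simply be deleted. On $[0,1]$, minimize $x_2(1)$ subject to $\dot x_1=x_2$, $\dot x_2=u$, and $h=x_1=0$. The zero pair is the only admissible one, and both $\xi=1$ and $\xi=-1$ are blocking.

The equation $\hat{\mathcal H}_u=0$ gives $p_2=0$. The adjoint equation then gives $\lambda=0$, $p_1=0$, and $\vartheta=0$ for every continuous $e$. Thus no multipliers satisfy (i)–(iv).
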